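# Heavy-Ball Momentum Method in Continuous Time: Discretization Error over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heavy-Ball Flow (HBF) of Lyu et al. (2025) approximates the Heavy-Ball (HB) method, with step size $\eta$ and momentum $\mu$, to any order $\alpha$. Known error bounds for it hold on finite time intervals, so they do not determine which solution HB selects. We bound the error over the whole of training, in terms of $\psi=\eta/(1-\mu)^2$. For smooth convex losses that are bounded below, the error is $O(\psi^\alpha)$ with a constant independent of the iteration count, the dimension and the momentum. Neither strong convexity nor a minimizer is needed. For nonconvex losses whose gradient flow converges to a local minimizer with Łojasiewicz exponent $\theta$, we find a threshold at $3/4$. The error over all iterations is $O(\psi^\alpha)$ below the threshold, $O(\psi^{\rho\alpha})$ for some $\rho>0$ at the threshold, and $O((\log 1/\psi)^{-2(1-\theta)/(4\theta-3)})$ above it. Explicit polynomials show that the full order is lost at $3/4$ and that the logarithmic rate is attained, for every $\alpha$ and $\mu$. As an application, we compute the limit of discrete HB on diagonal linear networks up to $O(\psi^2)$.

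## 1 Introduction

Gradient descent (GD) and the Heavy-Ball method (Polyak, 1964) are often studied through differential equations. A conclusion drawn from such an equation applies to the algorithm only while the *discretization error* $\varepsilon_k$, the difference between the two at iteration $k$, stays small.

Kovachki and Stuart (2021) showed that a rescaled gradient flow (GF) models HB to first order, and Ghosh et al. (2023) reached second order. Lyu et al. (2025, Theorem 2.1) constructed a model of every order $\alpha$, the HBF. For fixed $\mu$, their proof gives
$$
|\varepsilon_k|\le C\eta^\alpha\exp\Big(\frac{2Mk\eta}{1-\mu}\Big),\qquad M=\sup|\nabla^2L|, \tag{1}
$$
where $L$ is the loss. This bound becomes vacuous after a time $k\eta$ of order $\log(1/\eta)$. A main use of these models, however, is to study implicit bias, which concerns $k\to\infty$. Papazov et al. (2024) point out the same difficulty for earlier models. It is not resolved by contraction arguments, because the minimizers of overparameterized models are degenerate and errors along them do not decay.

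We therefore ask when HBF keeps its order for all time.

**Contributions.**

1. We replace the elapsed time in (1) by the nonconvexity accumulated along the two trajectories (Theorem 2.1). For convex losses this gives every order for all time, with constants free of the dimension and the momentum (Corollary 2.2).
2. We bound the error over all iterations at local minimizers with a Łojasiewicz exponent, which includes every local minimizer of an analytic loss (Theorem 2.3). We show that the threshold $3/4$ and the logarithmic rate cannot be improved (Theorem 4.1).
3. We transfer the implicit bias of HBF on diagonal linear networks to discrete HB, without assuming convergence (Theorem 3.1).

### 1.1 Related Works

**Continuous approximation.** Backward error analysis (Hairer et al., 2006) was applied to GD by Barrett and Dherin (2021), Miyagawa (2022) and Rosca et al. (2023). The works closest to ours are Lyu et al. (2025) and Cattaneo and Shigida (2025). The latter obtain the same equations independently, cover mini-batches, and represent HB exactly as GD on modified losses. Their error bounds for the equations also require fixed $\mu$ and a finite horizon.

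**Long-time error bounds.** Elkabetz and Cohen (2021) control the first-order error of GD by the negative curvature integrated around the trajectory. Theorem 2.1 follows this principle, but their step size restriction for convex losses still deteriorates with the horizon. Bounds uniform in time are known at orders one and two under strong convexity (Bréhier et al., 2024), and at first order for the implicit Euler method on convex functions (Nochetto et al., 2000). Shadowing results (Beyn, 1987; Orvieto and Lucchi, 2019) rely on hyperbolicity for their long-time bounds and may change the initial point. To our knowledge, no earlier bound for HB has arbitrary order over an infinite horizon at degenerate minima.

**Implicit bias of optimizers.** On diagonal linear networks, Woodworth et al. (2020) characterized the limit of GF, Even et al. (2023) treated GD, and Papazov et al. (2024) treated momentum. The last work identified the parameter $\psi$. Lyu et al. (2025, Appendix A.1) conjectured that $\psi$ governs the accuracy of HBF, and our upper bounds confirm this.

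### 1.2 Preliminaries

**Notations.** We write $|\cdot|$ for Euclidean and operator norms and $\odot$ for the elementwise product. Smooth means $C^\infty$. For $\eta>0$ and $\mu\in[0,1)$, put
$$
h=\frac{\eta}{1-\mu},\qquad \psi=\frac{\eta}{(1-\mu)^2},\qquad \tau_k=kh,\qquad \pi_k=1-\mu^{k+1}.
$$
Dots denote derivatives in the time $\tau$, and GF is $\dot\varphi=-\nabla L(\varphi)$. For any sequence $u_k$ we write $\tilde u_k=u_k+\frac{\mu}{1-\mu}(u_k-u_{k-1})$, a standard auxiliary sequence (Ghadimi et al., 2015).

**Heavy-Ball momentum method.** For $L:\mathbb R^d\to\mathbb R$, the iterates are
$$
\beta_{k+1}-\beta_k=\mu(\beta_k-\beta_{k-1})-\eta\nabla L(\beta_k),\qquad \beta_{-1}=\beta_0. \tag{2}
$$

**Heavy-Ball Flow.** Set $f_{-1,j}=0$ and $b_{k,0}=\nabla L$. Define vector fields recursively by
$$
\begin{aligned}
f_{k,j}&=\mu f_{k-1,j}+(1-\mu)b_{k,j} &&(j\ge0),\\
b_{k,j}&=\sum_{m=2}^{j+1}\frac{(1-\mu)^{m-2}}{m!}\Big[(-1)^mP_k^{m,j+1-m}+\mu P_{k-1}^{m,j+1-m}\Big] &&(j\ge1),\\
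P_k^{m,n}&=\sum_{\sigma_1+\dots+\sigma_m=n}(f_{k,\sigma_1}\cdot\nabla)\cdots(f_{k,\sigma_{m-1}}\cdot\nabla)f_{k,\sigma_m} &&(\sigma_i\ge0).
\end{aligned}\tag{3}
$$
In particular $f_{k,0}=\pi_k\nabla L$. The HBF of order $\alpha\ge1$ is the continuous solution of
$$
\dot\beta=-U_k(\beta)\ \text{ on }[\tau_k,\tau_{k+1}),\qquad U_k=\sum_{j=0}^{\alpha-1}\psi^jf_{k,j},\qquad\beta(0)=\beta_0. \tag{4}
$$
This is exactly the equation of Lyu et al. Their time is $t=(1-\mu)\tau$, and their fields are $G_k=f_{k,0}/(1-\mu)$ and $\gamma_k^{(j-1)}=f_{k,j}/(1-\mu)^{2j+1}$. We write $\hat\beta_k=\beta(\tau_k)$ and $\varepsilon_k=\hat\beta_k-\beta_k$.

## 2 Discretization Error of HBF over an Infinite Horizon

We measure nonconvexity by a constant $\Gamma>0$ and a function $a\ge0$ such that, for all $x,y$,
$$
\langle\nabla L(x)-\nabla L(y),x-y\rangle\ge\frac1\Gamma|\nabla L(x)-\nabla L(y)|^2-\big(a(x)+a(y)\big)|x-y|^2. \tag{5}
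$$
If $|\nabla^2L|\le M$, this holds with $\Gamma=M$ and $a\equiv M$. If $L$ is also convex, it holds with $\Gamma=M$ and $a\equiv0$. Put
$$
\bar a(x)=\sup\{a(y):|y-x|\le|\nabla L(x)|\}.
$$

**Intuition of our approach.** The error made in one step is proportional to $|\nabla L|$. Adding these errors gives the length of the trajectory, which can be infinite. In contrast, $h\sum|\nabla L|^2$ is always controlled by the initial loss. The part of the one-step error that is linear in the gradient turns out to be a Hessian-vector product. It therefore amounts to evaluating the gradient at a displaced point, and (5) makes the cost of a displacement quadratic.

**Overview of our approach.** We first write the samples of HBF as HB with displaced gradients. We then compare the two sequences through a quadratic Lyapunov function that works for every $\mu$. Finally, we show that $a$ may be taken proportional to $\sqrt{L-L(\beta^*)}$ near any local minimizer $\beta^*$. Proofs are in Appendix A.

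### 2.1 HBF with Arbitrary Order for All Time

**Theorem 2.1 (Error controlled by accumulated nonconvexity).** *Let $\alpha\ge1$. Let $L$ be smooth, satisfy (5), and have $|\nabla^jL|\le M$ for $2\le j\le2\alpha+1$. Suppose $L(\beta_0)-\inf L\le\Delta<\infty$. There are $C,\psi_0>0$, depending only on $\alpha,M,\Gamma,\Delta$, such that for all $\mu\in[0,1)$, $\psi\le\psi_0$ and $k\ge0$,*
$$
|\varepsilon_k|+\frac{|\varepsilon_{k+1}-\varepsilon_k|}{h}\le C\psi^\alpha\exp\Big(4h\sum_{j<k}\big[\bar a(\beta_j)+\bar a(\hat\beta_j)\big]\Big). \tag{6}
$$

Taking $a\equiv0$ gives the following.

**Corollary 2.2 (Convex losses).** *If $L$ is also convex, then*
$$
\sup_{k\ge0}|\varepsilon_k|\le C\psi^\alpha\qquad\text{for }\psi\le\psi_0,
$$
*where $C$ and $\psi_0$ depend only on $\alpha,M,\Delta$.*

**Remark 1.** Taking $a\equiv M$ recovers both finite-horizon conclusions of Lyu et al., namely $\varepsilon_k=O(\eta^\alpha)$ and $\varepsilon_{k+1}-\varepsilon_k=O(\eta^{\alpha+1})$.

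**Remark 2.** The corollary covers logistic regression on separable data. Both trajectories then go to infinity, yet they remain within $O(\psi^\alpha)$ of each other.

### 2.2 Nonconvex Losses and the Exponent $3/4$

A local minimizer $\beta^*$ has *Łojasiewicz exponent* $\theta\in[1/2,1)$ if, for some $c_0$,
$$
|L(\beta)-L(\beta^*)|^\theta\le c_0|\nabla L(\beta)|\quad\text{near }\beta^*. \tag{7}
$$
Such an exponent exists whenever $L$ is real analytic (Łojasiewicz, 1963). The case $\theta=1/2$ is the local Polyak–Łojasiewicz condition.

**Theorem 2.3 (Error at local minimizers).** *Let $L$ be smooth. Suppose GF from $\bar\beta$ converges to a local minimizer $\beta^*$ satisfying (7). There are a neighborhood $\mathcal U$ of $\bar\beta$ and a number $\rho\in(0,1]$ with the following property. For each $\alpha\ge1$ there are $C,\psi_0>0$ such that, for all $\beta_0\in\mathcal U$, $\mu\in[0,1)$ and $\psi\le\psi_0$, both HB and HBF converge to local minimizers with loss $L(\beta^*)$, and*
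$$
\sup_{k\ge0}|\varepsilon_k|\le C\cdot
\begin{cases}
\psi^\alpha,&\theta<3/4,\\
\psi^{\rho\alpha},&\theta=3/4,\\
(\log1/\psi)^{-\frac{2(1-\theta)}{4\theta-3}},&\theta>3/4.
\end{cases}\tag{8}
$$
*The bound $C\psi^\alpha$ holds for every $\theta$ if $L=\ell\circ F$ near $\beta^*$, where $\ell$ is smooth and convex, $F$ is smooth, and $DF(\beta^*)$ is surjective.*

**Remark 3.** The minimizers need not be isolated or form a manifold. The last case describes a convex loss on the outputs of a network whose tangent kernel is nonsingular at the limit. Since $\rho$ does not depend on $\alpha$, any prescribed order is still attainable at $\theta=3/4$ by adding terms to HBF.

| Loss | Horizon | Error | Source |
|---|---|---|---|
| smooth, fixed $\mu$ | finite | $\eta^\alpha$ | Lyu et al.; Cattaneo and Shigida |
| convex | infinite | $\psi^\alpha$ | Corollary 2.2 |
| $\theta<3/4$, or $\ell\circ F$ as above | infinite | $\psi^\alpha$ | Theorem 2.3 |
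| $\theta=3/4$ | infinite | $\psi^{\rho\alpha}$ | Theorems 2.3 and 4.1 |
| $\theta>3/4$ | infinite | logarithmic | Theorems 2.3 and 4.1 |

*Table 1: Discretization error of the HBF of order $\alpha$.*

## 3 Implicit Bias of Discrete HB through HBF

**The model and the task.** A two-layer diagonal linear network has parameters $w_\pm\in\mathbb R^d$ and predictor $w=w_+\odot w_+-w_-\odot w_-$. Its loss is $L(w_+,w_-)=\ell(w)=|Xw-y|^2/(2n)$, where $X\in\mathbb R^{n\times d}$ has rank $n<d$. We initialize with $w_+(0)=w_-(0)$ having positive entries, and put $\kappa(0)=w_+(0)\odot w_-(0)$.

**Implicit bias of GF.** For $\kappa$ with positive entries, let $w^\star(\kappa)$ minimize
$$
\Lambda(w;\kappa)=\frac14\sum_j\Big[w_j\operatorname{arcsinh}\frac{w_j}{2\kappa_j}-\sqrt{w_j^2+4\kappa_j^2}+2\kappa_j\Big]
$$
subject to $Xw=y$. The GF predictor $w^{\rm GF}(\tau)$ selects $w^\star(\kappa(0))$ (Woodworth et al., 2020).

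**Theorem 3.1 (Implicit bias of discrete HB).** *For all sufficiently small $\psi$, the HB predictors $w_k$ converge to an interpolating solution $w_\infty$. For each $\alpha$, the HBF predictor satisfies $\sup_k|w(\tau_k)-w_k|=O(\psi^\alpha)$. Moreover,*
$$
w_\infty=w^\star(\kappa^\psi)+O(\psi^2),\qquad
\kappa^\psi_j=\kappa_j(0)\exp\Big(-4(1+\mu)\psi\int_0^\infty\big[\partial_j\ell(w^{\rm GF}(\tau))\big]^2d\tau\Big). \tag{9}
$$
*All of these statements are uniform in $\mu\in[0,1)$.*

**Comparison with earlier results.** The shrinking of the effective initialization appears in Even et al. (2023), Papazov et al. (2024) and Lyu et al. (2025). Formula (9) gives it for the discrete iterates in terms of GF alone, with a remainder bound. Its exponent corresponds to the first term in Corollary 3.2 of Lyu et al. Their second term is computed from the diagonal blocks of the Hessian, and it cancels when the mixed blocks are included (Appendix B).

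## 4 Lower Bounds in a 3-d Model

For an integer $q\ge2$ and $\nu\in(0,1)$, consider the polynomial
$$
L(x,y,z)=\tfrac12R^2+\tfrac12z^2(1+y)^2,\qquad R=\frac{\nu x^q}{q}-\frac{y^2}2. \tag{10}
$$
The positive $x$-axis is a ridge that descends slowly to the origin. While $z$ decays, it creates an error of order $\psi^\alpha$ across the ridge. HBF can then follow the ridge to the origin while HB falls off it.

**Theorem 4.1 (Sharpness).** *The origin is a global minimizer of (10) with exponent $\theta=1-\frac1{2q}$. Fix any $\alpha\ge1$, any $\mu\in[0,1)$ and any neighborhood $\mathcal U$ of the origin. There is $c>0$ such that, for every sufficiently small $\eta$, some $\beta_0\in\mathcal U$ gives*
$$
\lim_{k\to\infty}|\varepsilon_k|\ge
\begin{cases}
\psi^{\nu\alpha},&q=2,\\
c\,(\log1/\psi)^{-1/(q-2)},&q\ge3.
\end{cases}
$$

For $q=2$ we have $\theta=3/4$. Thus the first line of (8) fails at the threshold, and $\rho$ can be forced arbitrarily close to zero by quartic losses. For $q\ge3$ we have $\frac{2(1-\theta)}{4\theta-3}=\frac1{q-2}$, so the last line of (8) is attained up to a constant. On these losses, every order of HBF has the same worst-case rate. The proof is in Appendix C.

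## 5 Conclusion

HBF keeps its full order throughout training for convex losses and at local minimizers with exponent below $3/4$. At $3/4$ it keeps a fixed fraction of its order. Above $3/4$, additional terms need not improve its worst-case rate.

**Limitation and future directions.** We treat full-batch training with small $\psi$. Theorem 2.3 does not cover convergence to saddles or identify the best $\rho$, and its constants depend on the loss. The lower bounds concern the exponents $1-1/(2q)$ and use initial points that depend on $\eta$. We do not know whether almost every fixed initial point retains the full order.

# Appendix

Appendices A, B and C contain the proofs for Sections 2, 3 and 4. Throughout, $\psi$ is sufficiently small. We often use $h=(1-\mu)\psi\le\psi$ and $h^2=\eta\psi$.

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Constants in this proof depend only on $\alpha,M,\Gamma,\Delta$. We may assume $\Gamma\ge M$. We consider sequences satisfying
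$$
u_{k+1}-u_k=\mu(u_k-u_{k-1})-\eta g_k,\qquad u_{-1}=u_0. \tag{11}
$$

**Step I.** We write HBF in this form. Put $n_k=|\nabla L(\hat\beta_k)|$.

**Lemma A.1.** *HBF exists for all time, $n_k\le\sqrt{2M\Delta}$, and $|\beta(\tau)-\hat\beta_k|\le Chn_k$ for $|\tau-\tau_k|\le h$. The sequence $\hat\beta_k$ satisfies (11) with*
$$
g_k=\nabla L(\hat\beta_k+\xi_k)+\omega_k,\qquad|\xi_k|\le C\psi^\alpha n_k,\qquad|\omega_k|\le C\psi^\alpha n_k^2. \tag{12}
$$
*If all derivatives of $L$ are bounded, then also, with a constant depending on $L$,*
$$
g_k=\nabla L(\hat\beta_k)-\psi^\alpha b_{k,\alpha}(\hat\beta_k)+O(\psi^{\alpha+1}). \tag{13}
$$

**Step II.** We bound the sum of squared gradients. Call a sequence (11) *admissible* if $|g_k-\nabla L(u_k)|\le|g_k|/10$ for all $k$. Both $\beta_k$ and, by (12), $\hat\beta_k$ are admissible. Define
$$
m_k=\frac{u_{k-1}-u_k}h,\qquad\mathcal E_k=L(\tilde u_k)+\frac\psi2|m_k|^2,\qquad N_k^2=|g_k|^2+|m_k|^2.
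$$
Equation (11) gives
$$
m_{k+1}=\mu m_k+(1-\mu)g_k,\qquad\tilde u_k=u_k-\mu\psi m_k,\qquad\tilde u_{k+1}=\tilde u_k-hg_k. \tag{14}
$$

**Lemma A.2.** *If $M\psi\le1/10$, every admissible sequence satisfies $\mathcal E_{k+1}\le\mathcal E_k-hN_k^2/4$.*

Apply this to $\hat\beta_k$. Since $\mathcal E_0=L(\beta_0)$, $\mathcal E_k\ge\inf L$ and $n_k\le1.1N_k$, we get
$$
h\sum_{k\ge0}n_k^2\le5\Delta. \tag{15}
$$

**Step III.** We compare the two sequences. Put
$$
D_k=\nabla L(\hat\beta_k+\xi_k)-\nabla L(\beta_k),\qquad p_k=D_k+\omega_k,\qquad v_k=\frac{\varepsilon_k-\varepsilon_{k-1}}{1-\mu}.
$$
Subtracting (2) from (11) gives $v_{k+1}=\mu v_k-hp_k$ and $\tilde\varepsilon_{k+1}=\tilde\varepsilon_k-hp_k$, where $\tilde\varepsilon_k=\varepsilon_k+\mu v_k$.

Let $V_k=|\tilde\varepsilon_k|^2+|v_k|^2$. Then $V_0=0$, $|\varepsilon_k|^2\le2V_k$, and
$$
\begin{aligned}
V_{k+1}-V_k&=-2h\langle\varepsilon_k,p_k\rangle-4h\mu\langle v_k,p_k\rangle-(1-\mu^2)|v_k|^2+2h^2|p_k|^2\\
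&\le-2h\langle\varepsilon_k,p_k\rangle+2h^2\frac{1+\mu^2}{1-\mu^2}|p_k|^2\\
&\le-2h\langle\varepsilon_k,p_k\rangle+4h\psi\big(|D_k|^2+|\omega_k|^2\big).
\end{aligned}\tag{16}
$$
The first inequality follows by maximizing over $v_k$.

Let $a_k=\min\{2M,\bar a(\beta_k)+\bar a(\hat\beta_k)\}$. We have $|\xi_k|\le n_k$, and (5) also holds with $a\equiv M$. Hence
$$
\langle\varepsilon_k+\xi_k,D_k\rangle\ge|D_k|^2/\Gamma-a_k|\varepsilon_k+\xi_k|^2.
$$
Young's inequality for $\langle\xi_k,D_k\rangle$ now gives
$$
\langle\varepsilon_k,D_k\rangle\ge\frac{|D_k|^2}{2\Gamma}-2a_k|\varepsilon_k|^2-\Big(4M+\frac\Gamma2\Big)|\xi_k|^2.
$$
Insert this in (16). When $4\Gamma\psi\le1$, the total coefficient of $|D_k|^2$ is nonpositive. By (12) and the boundedness of $n_k$,
$$
|\xi_k|^2+|\omega_k|^2\le C\psi^{2\alpha}n_k^2,\qquad2|\varepsilon_k||\omega_k|\le n_k^2V_k+C\psi^{2\alpha}n_k^2.
$$
Therefore
$$
V_{k+1}\le(1+8ha_k+hn_k^2)V_k+C\psi^{2\alpha}hn_k^2.
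$$
Iterating and using (15) yields $V_k\le C\psi^{2\alpha}\exp(8h\sum_{j<k}a_j)$, which bounds $|\varepsilon_k|$ as claimed.

Finally, $\varepsilon_{k+1}-\varepsilon_k=-\eta\sum_{j\le k}\mu^{k-j}p_j$. Its norm is at most $h\max_{j\le k}|p_j|$, and $|p_j|\le M|\varepsilon_j|+C\psi^\alpha$. This proves (6). ∎

#### A.1.1 Proof for Lemma A.1

We use the *elementary differentials* of numerical analysis (Hairer et al., 2006). The field $\nabla L$ is one, of order $1$. If $v_1,\dots,v_m$ are elementary differentials, so is $\nabla^{m+1}L[v_1,\dots,v_m]$, and its order is one plus the sum of their orders. If $u$ and $v$ are elementary differentials of orders $i$ and $j$, the product rule writes $(u\cdot\nabla)v$ as a sum of $j$ elementary differentials of order $i+j$.

We have $f_{k,j}=(1-\mu)\sum_{i=0}^k\mu^{k-i}b_{i,j}$, and these weights sum to $\pi_k$. Induction on $j$ in (3) therefore shows that $b_{k,j}$ and $f_{k,j}/\pi_k$ are linear combinations of elementary differentials of order $j+1$, with coefficients bounded in terms of $j$ alone.

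Put $G=\sqrt{2M\Delta}$. Every elementary differential contains a factor $\nabla L$. So, wherever $|\nabla L|\le G+1$,
$$
|U_k-\pi_k\nabla L|\le C\psi\pi_k|\nabla L|\le\tfrac12\pi_k|\nabla L|.
$$
Thus $L$ is nonincreasing along HBF in this region. Since $|\nabla L|^2\le2M(L-\inf L)$, the gradient norm never exceeds $G$, and the solution is global.

Extend the solution by $\beta(\tau)=\beta_0$ for $\tau<0$, in agreement with $U_{-1}=0$. Gronwall's inequality gives
$$
|\nabla L(\beta(\tau))|\le2n_k,\qquad|\beta(\tau)-\hat\beta_k|\le Chn_k\qquad(|\tau-\tau_k|\le h). \tag{17}
$$

Let $W_k^m=(U_k\cdot\nabla)^{m-1}U_k$. Taylor's formula on the two intervals adjacent to $\tau_k$ gives
$$
-\eta g_k=\sum_{m=1}^\alpha\frac{h^m}{m!}\big[(-1)^mW_k^m+\mu W_{k-1}^m\big](\hat\beta_k)+h^{\alpha+1}Q_k. \tag{18}
$$
Here $Q_k$ is a bounded linear combination of weighted averages of $W_k^{\alpha+1}$ and $W_{k-1}^{\alpha+1}$ along the two arcs. These fields involve derivatives of $L$ of order at most $2\alpha$.

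The term $m=1$ in (18) equals $-\eta\sum_{j<\alpha}\psi^jb_{k,j}$. For $m\ge2$ we have $h^m=\eta(1-\mu)^{m-2}\psi^{m-1}$. By (3), the coefficient of $\eta\psi^j$ in the sum of these terms is $b_{k,j}$ for $1\le j<\alpha$. After cancellation, $g_k-\nabla L(\hat\beta_k)$ is $\psi^\alpha$ times a bounded combination of values and averages of elementary differentials of order at least two, taken on the two arcs.

Consider one such differential $\nabla^{m+1}L[v_1,\dots,v_m]$. By (17), each $v_i$ is $O(n_k)$.

- If $m\ge2$, the differential is $O(n_k^2)$.
- If $m=1$, it equals $\nabla^2L(\hat\beta_k)v_1+O(n_k^2)$, by (17) and the bound on $\nabla^3L$.

Hence $g_k=\nabla L(\hat\beta_k)+\nabla^2L(\hat\beta_k)\xi_k+O(\psi^\alpha n_k^2)$ with $|\xi_k|\le C\psi^\alpha n_k$. The first two terms equal $\nabla L(\hat\beta_k+\xi_k)+O(|\xi_k|^2)$, which proves (12).

For (13), take one more term in (18). The coefficient of $\eta\psi^\alpha$ is then $b_{k,\alpha}$, because its definition uses only the fields $f_{\cdot,\sigma}$ with $\sigma<\alpha$. All remaining terms are $O(\eta\psi^{\alpha+1})$. ∎

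#### A.1.2 Proof for Lemma A.2

By (14) and admissibility, $|\nabla L(\tilde u_k)-g_k|\le(|m_k|+|g_k|)/10$. Hence
$$
L(\tilde u_{k+1})-L(\tilde u_k)\le-h|g_k|^2+\frac h{10}(|m_k|+|g_k|)|g_k|+\frac h{20}|g_k|^2\le-h|g_k|^2+\frac h5N_k^2.
$$
Convexity of the squared norm gives $\psi|m_{k+1}|^2-\psi|m_k|^2\le h(|g_k|^2-|m_k|^2)$. Adding half of this inequality yields $\mathcal E_{k+1}-\mathcal E_k\le(-\frac12+\frac15)hN_k^2$. ∎

### A.2 Proof of Theorem 2.3

We use the following theorem of Fefferman and Phong (1978); a detailed proof is in Guan (1997).

> *Every nonnegative, smooth, compactly supported function on $\mathbb R^d$ is a finite sum of squares of $C^{1,1}$ functions.*

We also need a lemma, proved in A.2.1.

**Lemma A.3.** *Let $L=\ell\circ F$ on a closed ball $B$, where $F$ is $C^{1,1}$ and $\ell$ is smooth and convex. Then (5) holds for $x,y\in B$ with $a=c|\nabla\ell\circ F|$, for some constants $\Gamma$ and $c$.*

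Below, the constants $c_i$ are independent of $\alpha,\mu,\eta$. The constant $C$ may depend on $\alpha$.

**Step I.** We choose the function $a$. Normalize $L(\beta^*)=0$. Multiply $L$ by a smooth compactly supported cutoff that equals $1$ within distance $2$ of the GF orbit of $\bar\beta$. Step II shows that all trajectories considered stay within distance $1$ of this orbit, so the cutoff changes none of them. Let $M_2=\sup|\nabla^2L|$.

Apply the Fefferman–Phong theorem to $L$ times a second cutoff, supported near $\beta^*$ where $L\ge0$. We obtain a closed ball $B$ about $\beta^*$, of radius $r_0\le1$, on which (7) holds and $L=|F|^2\le1$ with $F\in C^{1,1}$. If $\theta=1/2$, we replace it by $2/3$, which preserves (7).

By Lemma A.3, condition (5) holds globally with some $\Gamma\ge M_2$, with $a$ a multiple of $|F|$ on $B$ and $a=2M_2$ outside $B$. Fix any positive $r\le r_0/(2+M_2)$. If $|u-\beta^*|\le r$, the ball defining $\bar a(u)$ lies in $B$. Since $F$ is Lipschitz and $|\nabla L|\le2|DF||F|$,
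$$
\bar a(u)\le c_1\sqrt{L(u)}\qquad(|u-\beta^*|\le r), \tag{19}
$$
with $c_1$ independent of $r$.

**Step II.** We obtain decay estimates by the Łojasiewicz argument (Absil et al., 2005; Attouch and Bolte, 2009), keeping the constants uniform. Let $u_k$ be either $\beta_k$ or $\hat\beta_k$. Then $g_k=\nabla L(u_k)+O(\psi)$, and $|g_k|,|m_k|\le2\sup|\nabla L|$.

Suppose $|u_k-\beta^*|\le r$. By (14), $\tilde u_k$ and $\tilde u_{k+1}$ lie in $B$, so $\mathcal E_k,\mathcal E_{k+1}\ge0$. By (7) and the boundedness of $m_k$,
$$
\mathcal E_k^\theta\le c_0|\nabla L(\tilde u_k)|+|m_k|^{2\theta}\le c_2N_k.
$$
If the energy vanishes, Lemma A.2 shows that the sequence is stationary from then on, and the decay estimates are trivial from that index. Otherwise, Lemma A.2, the concavity of $s^{1-\theta}$ and the convexity of $s^{1-2\theta}$ give
$$
|u_{k+1}-u_k|\le hN_k\le c_3\big(\mathcal E_k^{1-\theta}-\mathcal E_{k+1}^{1-\theta}\big),\qquad
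\mathcal E_{k+1}^{1-2\theta}-\mathcal E_k^{1-2\theta}\ge\frac{(2\theta-1)h}{4c_2^2}, \tag{20}
$$
where $c_3=4c_2/(1-\theta)$.

Choose $T$, and then $\mathcal U$, so that every GF $\varphi$ starting in $\mathcal U$ stays within distance $1/2$ of the reference orbit on $[0,T]$ and satisfies
$$
|\varphi(T)-\beta^*|+c_3L(\varphi(T))^{1-\theta}<r/2.
$$
If $\bar\beta=\beta^*$, take $T=0$.

By (14), $\tilde u_{k+1}=\tilde u_k-h\nabla L(\tilde u_k)+O(h\psi)$. Gronwall's inequality gives $u_k=\varphi(\tau_k)+O(\psi)$ up to $k_0=\lceil T/h\rceil$. Thus $|u_k-\beta^*|+c_3\mathcal E_k^{1-\theta}<r$ at $k=k_0$. By (20) and induction, this quantity is nonincreasing afterwards. So $|u_k-\beta^*|<r$ for all $k\ge k_0$.

Summing the second inequality in (20) bounds $\mathcal E_k$ by a constant times $(1+\tau_k)^{-1/(2\theta-1)}$. Also $|F(u_k)|\le|F(\tilde u_k)|+\operatorname{Lip}(F)\psi|m_k|$, which is at most a constant times $\sqrt{\mathcal E_k}$. Hence, for $k\ge k_0$,
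$$
\sqrt{L(u_k)}\le c_4(1+\tau_k)^{-\frac1{4\theta-2}},\qquad
\sum_{j\ge k}|u_{j+1}-u_j|\le h\sum_{j\ge k}N_j\le c_4(1+\tau_k)^{-\frac{1-\theta}{2\theta-1}}. \tag{21}
$$
Both sequences therefore converge to zeros of $L$ in the interior of $B$, and these are local minimizers. By Lemma A.1, the continuous HBF converges as well.

**Step III.** We combine the estimates. For any $n\ge k_0$, use (6), (19) and (21) up to iteration $n$, and the length bound in (21) afterwards. This gives
$$
\sup_k|\varepsilon_k|\le C\psi^\alpha\exp\Big(c_5\int_0^{\tau_n}(1+\tau)^{-\frac1{4\theta-2}}d\tau\Big)+C(1+\tau_n)^{-\frac{1-\theta}{2\theta-1}}.
$$

- If $\theta<3/4$, the integral stays bounded. Let $n\to\infty$.
- If $\theta=3/4$, the bound is $C\psi^\alpha(1+\tau_n)^{c_5}+C(1+\tau_n)^{-1/2}$. Put $\rho=1/(1+2c_5)$ and choose $\tau_n$ within $h$ of $\psi^{-2\rho\alpha}$.
- If $\theta>3/4$, the exponent is at most $c_6(1+\tau_n)^{(4\theta-3)/(4\theta-2)}$. Choose the largest $n$ for which this is at most $\frac12\log(1/\psi)$. The first term is then $O(\psi^{1/2})$, and the second has the order stated in (8).

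For the last assertion, apply Lemma A.3 to the given factorization instead, on a sufficiently small ball. As in Step I, $\bar a\le C|\nabla\ell\circ F|$ near $\beta^*$. Surjectivity of $DF(\beta^*)$ gives $|\nabla\ell\circ F|\le C|\nabla L|$ there. Thus $\bar a(u_k)\le CN_k$ for $k\ge k_0$, and (21) bounds the exponent in (6) uniformly in $k$. ∎

#### A.2.1 Proof for Lemma A.3

Put $s=\nabla\ell\circ F$, so that $\nabla L=DF^\top s$. Let $K>0$ bound $|DF|$, the Lipschitz constant of $DF$, and $|\nabla^2\ell|$ on the convex hull of $F(B)$. The average of $\nabla^2\ell$ over a segment in this hull lies between $0$ and $KI$. Therefore
$$
\langle s(x)-s(y),F(x)-F(y)\rangle\ge|s(x)-s(y)|^2/K.
$$
Both $DF(x)(x-y)$ and $DF(y)(x-y)$ differ from $F(x)-F(y)$ by at most $K|x-y|^2$. It follows that
$$
\langle\nabla L(x)-\nabla L(y),x-y\rangle\ge|s(x)-s(y)|^2/K-K\big(|s(x)|+|s(y)|\big)|x-y|^2.
$$
Also
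$$
|\nabla L(x)-\nabla L(y)|^2\le2K^2|s(x)-s(y)|^2+2K^2|s(y)|^2|x-y|^2.
$$
So we may take $\Gamma=2K^3$ and $c=K+\sup_B|s|/K$. ∎

## B Proofs for Section 3

Write $g=\nabla\ell(w)$, $v=w_+\odot w_++w_-\odot w_-$ and $S=X^\top X/n$. Then $\nabla_{w_\pm}L=\pm2w_\pm\odot g$ and $|\nabla L|^2=4\sum_jv_jg_j^2$.

**Step I.** We prove convergence. GF conserves $w_+\odot w_-$, so $v_j\ge2\kappa_j(0)$. Since $X$ has full row rank, $|\nabla L|^2\ge cL$ along GF. Thus $L$ decays exponentially, and $\frac{d}{d\tau}\sqrt L\le-\frac{\sqrt c}2|\nabla L|$ while $L>0$. The trajectory has finite length and converges to a zero of $L$.

The entries of $v$ are bounded away from zero near this limit, so (7) holds with $\theta=1/2$. Theorem 2.3 gives all assertions except (9).

**Step II.** We compute the limit of the HBF of order $2$. By (3), $f_{k,1}=c_k\nabla^2L\nabla L$, where
$$
c_k=\mu c_{k-1}+\tfrac{1-\mu}2(\pi_k^2+\mu\pi_{k-1}^2),\qquad c_{-1}=\pi_{-1}=0.
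$$
Differentiating $\frac12|\nabla L|^2=2\sum_jv_jg_j^2$ gives
$$
(\nabla^2L\nabla L)_\pm=w_\pm\odot\big[4g\odot g\pm8S(v\odot g)\big].
$$
Hence the entries of $w_\pm$ stay positive along HBF, and
$$
\frac d{d\tau}\log w_\pm=\mp\big[2\pi_kg+8\psi c_kS(v\odot g)\big]-4\psi c_k\,g\odot g. \tag{22}
$$
Adding the two equations shows that $\kappa=w_+\odot w_-$ satisfies
$$
\kappa_j(\infty)=\kappa_j(0)\exp\Big(-8\psi\int_0^\infty c_{\lfloor\tau/h\rfloor}\,g_j^2\,d\tau\Big). \tag{23}
$$
The bracket in (22) lies in the row space of $X$. Subtracting the two equations shows that
$$
4\nabla_w\Lambda(w;\kappa)=\operatorname{arcsinh}\frac{w}{2\kappa}=\log\frac{w_+}{w_-}
$$
stays in this row space. In the limit this is the optimality condition, so $w(\infty)=w^\star(\kappa(\infty))$.

**Step III.** We evaluate (23). The numbers $d_k=\frac{1+\mu}2-c_k$ satisfy
$$
0\le d_k\le\mu d_{k-1}+2(1-\mu)\mu^{k+1},\qquad d_{-1}\le1.
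$$
Hence $h\sum_{k\ge0}d_k\le3\psi$. Replacing $c_k$ by $(1+\mu)/2$ therefore changes the integral by $O(\psi)$.

The HBF of order $1$ is GF with a delay of at most $h\sum_k\mu^{k+1}\le\psi$. By Step I, the flows of orders $1$ and $2$ both stay within $O(\psi)$ of HB. So the flow of order $2$ stays within $O(\psi)$ of GF for all time.

The integral $\int_0^\infty|g|\,d\tau$ is finite along GF by exponential decay. It is uniformly bounded along HBF by (17) and (21), since $|g|\le C|\nabla L|$ near the limit. The two integrals of $g_j^2$ therefore differ by $O(\psi)$, and $\kappa(\infty)=\kappa^\psi+O(\psi^2)$.

Since $\nabla_w^2\Lambda$ is positive definite, $w^\star$ is smooth by the implicit function theorem. Together with $w_\infty=w(\infty)+O(\psi^2)$, this proves (9). ∎

## C Proofs for Section 4

Fix $q,\nu,\alpha,\mu$; constants may depend on them. Superscripts $x,y,z$ denote components. We have
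$$
\nabla L=\big(\nu x^{q-1}R,\ -yR+z^2(1+y),\ z(1+y)^2\big).
$$
Near the origin, $|z|\le C|\nabla L|$, and hence $|R||\nabla R|\le C|\nabla L|$. Also $|R|^{1-1/q}\le C(|x|^{q-1}+|y|)\le C|\nabla R|$. Thus
$$
L^{1-1/(2q)}\le C\big(|R|^{2-1/q}+|z|\big)\le C|\nabla L|,
$$
which gives the stated exponent.

Apply Appendix A.2 with $\bar\beta=\beta^*=0$ and a small radius $r$, and shrink $\mathcal U$ accordingly. All trajectories stay within $2r$ of the origin, and (21) holds from $k=0$. For small $r$, (6) and (19) give
$$
|\varepsilon_k|+|\varepsilon_{k+1}-\varepsilon_k|/h\le C\psi^\alpha e^{\tau_k/(4\alpha+4)}. \tag{24}
$$

Consider polynomial vector fields whose three components lie in the ideals $(x)$, $(y,z^2)$ and $(z)$, respectively. The field $\nabla L$ is of this type. If $u$ is of this type, then $u\cdot\nabla$ preserves each of the three ideals. By (3), all $f_{k,j}$ and $b_{k,j}$ are of this type. By Appendix A.1.1, the polynomial coefficients of $f_{k,j}/\pi_k$ and $b_{k,j}$ are bounded in $k$. Induction on $j$ in (3) also shows that $f_{k,j}$ and $b_{k,j}$ converge to a common limit $f_j$ as $k\to\infty$.

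The linear part of $f_j$ at the origin is a multiple of $(\nabla^2L(0))^{j+1}=\operatorname{diag}(0,0,1)$. Give $y$ weight $2$ and $z$ weight $1$. On the plane $x=0$ we then have $f_j^x=0$ and
$$
f_j^y=B_jz^2+(\text{weight}\ge3),\qquad f_j^z=A_jz+(\text{weight}\ge2), \tag{25}
$$
for some numbers $A_j,B_j$. The following fact is proved in C.2.

**Lemma C.1.** *$B_j>A_j$ for every $j\ge1$.*

### C.1 Proof of Theorem 4.1

**Step I.** We find an HBF that converges to the origin, by a standard shooting argument. Take small $x_0,z_0>0$. The planes $x=0$ and $z=0$ are invariant, so $x,z>0$ along HBF. The ideal structure shows that $s=y/z^2$ satisfies
$$
\dot s=\pi_k\big[2s-1+O\big((r+\psi)(1+|s|)\big)\big].
$$
Thus $\dot s>0$ at $s=1$, and $\dot s<0$ at $s=-1$.

Consider the values $y_0\in[-z_0^2,z_0^2]$ for which $s$ eventually exceeds $1$, and those for which it eventually falls below $-1$. These two sets are disjoint, relatively open and nonempty. Choose $y_0$ in neither, and put $\beta_0=(x_0,y_0,z_0)$.

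We have $\dot z=-\pi_kz(1+O(r+\psi))$ and $h\sum_k(1-\pi_k)\le\psi$. So this HBF satisfies
$$
|y(\tau)|\le z(\tau)^2\le Ce^{-\tau}\qquad(\tau\ge0). \tag{26}
$$
Its limit has $y=z=0$ and zero loss, so it is the origin.

**Step II.** We show that HB misses the ridge, by a Melnikov-type calculation. Let $K=\lceil(\alpha+1)\log(1/\psi)/h\rceil$. For $k\le K$, (24) gives $|\varepsilon_k|^2+|\tilde\varepsilon_k-\varepsilon_k|=O(\psi^{\alpha+1/2})$. By (13) and (14),
$$
\tilde\varepsilon_{k+1}=\tilde\varepsilon_k-h\nabla^2L(\hat\beta_k)\tilde\varepsilon_k+h\psi^\alpha b_{k,\alpha}(\hat\beta_k)+O(h\psi^{\alpha+1/2}). \tag{27}
$$
Suppose $\psi\to0$ and $\beta_0$ converges, and let $\varphi$ be GF from the limiting point. Since $b_{k,\alpha}\to f_\alpha$, we have $h\sum_{\tau_k\le T}|(b_{k,\alpha}-f_\alpha)(\hat\beta_k)|\to0$ for each fixed $T$. By Gronwall's inequality, $\hat\beta_k-\varphi(\tau_k)$ and $\psi^{-\alpha}\tilde\varepsilon_k-E(\tau_k)$ tend to zero uniformly on bounded time intervals, where
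$$
\dot E=-\nabla^2L(\varphi)E+f_\alpha(\varphi),\qquad E(0)=0. \tag{28}
$$

We solve (28) along any GF that lies in the plane $x=0$, starts at height $z_0$, and satisfies $|y|\le z^2$ for all time. Along it, $z=z_0e^{-\tau}(1+O(z_0^2))$ and $E^x=0$. The Hessian is $\operatorname{diag}(0,0,1)+O(z)$ and $f_\alpha=O(z)$, so $E=O(z_0)$ uniformly in time. By (25),
$$
\begin{aligned}
\dot E^z&=-E^z+A_\alpha z_0e^{-\tau}+O(z_0^2e^{-\tau}),\\
\dot E^y&=-2zE^z+B_\alpha z^2+O(z_0^3e^{-\tau}).
\end{aligned}
$$
Hence $E^z=A_\alpha z_0\tau e^{-\tau}+O(z_0^2)$ and
$$
E^y(T)=z_0^2\int_0^T(B_\alpha-2A_\alpha\tau)e^{-2\tau}d\tau+O(z_0^3),
$$
uniformly in $T$ and in the trajectory. The integral tends to $(B_\alpha-A_\alpha)/2$, which is positive by Lemma C.1. We fix $z_0$ so small that, for some $c>0$, all these trajectories have $E^y(T)\ge3c$ for all large $T$.

We next control the error after time $T$. By (26), the $y$-row of $\nabla^2L(\hat\beta_k)$ is $(0,-\nu\hat x_k^q/q,0)+O(e^{-\tau_k/2})$, and $b_{k,\alpha}^y(\hat\beta_k)=O(e^{-\tau_k})$. So (24) and (27) give
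$$
\tilde\varepsilon^y_{k+1}=(1+h\nu\hat x_k^q/q)\,\tilde\varepsilon_k^y+h\,O\big(\psi^\alpha e^{-\tau_k/4}+\psi^{\alpha+1/2}\big).
$$
The factor in front is at least $1$. Therefore, with constants independent of $x_0$,
$$
|\tilde\varepsilon_K^y|\ge|\tilde\varepsilon^y_{\lceil T/h\rceil}|-C\psi^\alpha e^{-T/4}-C\psi^{\alpha+1/2}\log(1/\psi). \tag{29}
$$
Fix a large $T$ with $Ce^{-T/4}\le c$.

For all sufficiently small $x_0$ and $\psi$, we have $\tilde\varepsilon^y_{\lceil T/h\rceil}\ge2c\psi^\alpha$. Otherwise, take a sequence of counterexamples with $x_0,\psi\to0$ along which $y_0$ converges. By (26), the limiting GF is of the kind just considered. It would have $E^y(T)\le2c$, a contradiction. We fix such an $x_0>0$.

From now on write $\beta_k=(x_k,y_k,z_k)$ for HB and $R_k=R(x_k,y_k)$. By (24), (26) and (29), for small $\psi$,
$$
|y_K|\ge\tfrac c2\psi^\alpha,\qquad|y_K-y_{K-1}|\le C\psi^{\alpha+1}+Ch\psi^{\alpha-1/4}\le h\psi^{-1/2}|y_K|. \tag{30}
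$$

**Step III.** We show that this deviation grows. Consider one step of a scalar recursion
$$
u_{k+1}-u_k=\mu(u_k-u_{k-1})-\eta\lambda_ku_k,\qquad|\lambda_k|\le2,
$$
and suppose that
$$
u_k\ne0,\qquad|u_k-u_{k-1}|\le h\psi^{-1/2}|u_k|. \tag{31}
$$
For $\psi\le1/9$ we have $\mu\psi^{-1/2}+2(1-\mu)\le\psi^{-1/2}(1-h\psi^{-1/2})$. Hence
$$
|u_{k+1}-u_k|\le h\psi^{-1/2}(1-h\psi^{-1/2})|u_k|.
$$
So the sign is preserved, $|u_{k+1}|\ge(1-h\psi^{-1/2})|u_k|$, and (31) holds at $k+1$. Since $\tilde u_{k+1}=\tilde u_k-h\lambda_ku_k$, we also get
$$
\tilde u_k=u_k\big(1+O(\sqrt\psi)\big),\qquad\log\frac{\tilde u_{k+1}}{\tilde u_k}=-h\lambda_k\big(1+O(\sqrt\psi)\big). \tag{32}
$$

This applies from $k=0$ to $x_k$, with $\lambda_k=\nu x_k^{q-2}R_k$, and to $z_k$, with $\lambda_k=(1+y_k)^2$. In particular $x_k>0$ and $z_k^2\le Ce^{-\tau_k}$.

By (30), it also applies to $y_k$ from $k=K$, with $\lambda_k=-R_k+z_k^2(1+y_k)/y_k$. To verify the bound on $\lambda_k$, assume inductively that $|y_k|\ge\frac12|y_K|e^{-(\tau_k-\tau_K)/2}$. Since $e^{-\tau_K}\le\psi^{\alpha+1}$, this gives
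$$
z_k^2/|y_k|\le C\psi e^{-(\tau_k-\tau_K)/2}. \tag{33}
$$
Hence $|\lambda_k|\le1/4$, and summing (32) from $K$ to $k$ continues the induction.

Define $\Theta(x)=\nu^{-1}\log x$ if $q=2$, and $\Theta(x)=-x^{2-q}/(\nu(q-2))$ if $q\ge3$. Then $\Theta'(x)=x^{1-q}/\nu$. The mean value theorem and (32) give
$$
\Theta(\tilde x_{k+1})-\Theta(\tilde x_k)=-hR_k\big(1+O(\sqrt\psi)\big)\qquad(k\ge0).
$$
For $k\ge K$, the leading term cancels that of $\log|\tilde y_{k+1}|-\log|\tilde y_k|$. Summing, and using (30) and (33), we obtain for every $n\ge K$
$$
\log|\tilde y_n|+\Theta(\tilde x_n)\ge\alpha\log\psi-C-2h\sum_{k<K}|R_k|-C\sqrt\psi\,h\sum_{k<n}|R_k|. \tag{34}
$$

*Case $q\ge3$.* Choose $\tau_n$ within $h$ of $\psi^{-1/2}$. Since $R_k$ is bounded, the right side of (34) is at least $-C\log(1/\psi)$. As $|\tilde y_n|\le1$, we get $x_n\ge c'(\log1/\psi)^{-1/(q-2)}$ for some $c'>0$. By (21), $|\beta_\infty-\beta_n|=O(\psi^{1/(4q-4)})$, which is negligible in comparison.

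*Case $q=2$.* Choose $\tau_n$ within $h$ of $\psi^{-2\alpha}$. By (21), $|R_k|\le C/(1+\tau_k)$ and $|\beta_\infty-\beta_n|=O(\psi^\alpha)$. The right side of (34) is then at least $\alpha\log\psi-C\log\log(1/\psi)$. Thus
$$
|\beta_n|^{1+1/\nu}\ge|y_n|\,x_n^{1/\nu}\ge\psi^\alpha(\log1/\psi)^{-C}.
$$
Since $\nu\alpha/(1+\nu)<\nu\alpha<\alpha$, it follows that $|\beta_\infty|\ge\psi^{\nu\alpha}$ for small $\psi$.

In both cases HBF converges to the origin, so $\lim_k|\varepsilon_k|=|\beta_\infty|$. ∎

### C.2 Proof of Lemma C.1

We work with formal power series in $\psi$, where $h=(1-\mu)\psi$ and $\eta=(1-\mu)^2\psi$. Put $f=\sum_j\psi^jf_j$, $A=\sum_j\psi^jA_j$ and $B=\sum_j\psi^jB_j$. Note that $A_0=B_0=1$. Letting $k\to\infty$ in (3) gives
$$
\sum_{m\ge1}\frac{((-1)^m+\mu)h^m}{m!}(f\cdot\nabla)^{m-1}f=-\eta\nabla L.
$$
On the plane $x=0$, the operator $f\cdot\nabla$ does not lower weights. By (25), the lowest-weight terms of the $z$- and $y$-components of $(f\cdot\nabla)^{m-1}f$ are $A^mz$ and $B(2A)^{m-1}z^2$. With $\zeta=e^{-hA}$, comparing these terms gives
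$$
\frac{(1-\zeta)(\zeta-\mu)}{\zeta}=\eta,\qquad\frac B{2A}\cdot\frac{(1-\zeta^2)(\zeta^2-\mu)}{\zeta^2}=\eta.
$$
In terms of $\delta=1-\zeta$, these equations become
$$
\delta=\eta\Big(1+\frac\mu{1-\mu-\delta}\Big),\qquad
\frac BA=\frac1{1-\delta/2}\Big(1+\frac{\mu\delta}{(1-\sqrt\mu-\delta)(1+\sqrt\mu-\delta)}\Big).
$$
By induction on the degree, the first equation shows that $\delta=(1-\mu)\psi+\cdots$ has nonnegative coefficients. The same is then true of $A=-h^{-1}\log(1-\delta)$.

The second equation shows that every coefficient of $B/A-1$ in positive degree is strictly positive. Since $A_0=1$, the same holds for $B-A=A(B/A-1)$. ∎
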